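# From Random Weights to Laplace: Mamba Provably Learns In-Context Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer Mamba trained on random Markov chains is observed to become the Bayes-optimal predictor, Laplacian smoothing. Existing theory constructs suitable weights for first-order chains, but does not explain why training finds them. We prove that training finds this predictor for every alphabet, Markov order and smoothing constant. Our model is a multi-head Mamba layer with a nonnegative, $L_1$-normalized readout. All its weights, including convolutions and selective gates, are trained together on the cross-entropy from a random start. For order $k$, alphabet size $S$ and length $T$, gradient flow and SGD reach excess loss $\varepsilon$ with width and time polynomial in $S^k$, $T$ and $1/\varepsilon$. At a large enough finite width, gradient flow converges to the exact Bayes loss. The learned rule extends to typical sequences of any length, and training succeeds precisely when the convolution window exceeds $k$. More generally, the layer learns every source that it can represent.

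## 1 Introduction

Selective state space models such as Mamba (Gu & Dao, 2023; Dao & Gu, 2024) replace attention by a recurrence with a fixed-size state, and they can still learn from their context. Random Markov chains (Edelman et al., 2024) give a precise test of this ability, because the optimal predictor is known: it counts the transitions seen so far and adds a constant.

Bondaschi et al. (2025) found that a trained one-layer Mamba closely matches this predictor at every order they tested. They also observed that its forget gate tends to one, that only the relevant counts reach the output, and that the convolution needs a window of $k+1$ tokens. They proved that a simplified layer can represent the first-order predictor, and left higher orders and learning dynamics open. The question behind their experiments therefore remains:

> **Why does training turn Mamba into the optimal estimator, and on which sources does this happen?**

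We answer it for a multi-head version of their layer. Our contributions are:

- Joint training from random initialization reaches any accuracy with polynomial resources, and gradient flow converges to exact Laplacian smoothing at finite width and finite sequence length (Sec. 3).
- Small training loss forces the observed counting mechanism, and with it length generalization. With a window of at most $k$, no width achieves arbitrarily small loss (Sec. 4).
- The convergence result holds for every source that the layer can represent, including switching Markov chains (Sec. 5).

### 1.1 Related Work

For transformers, Nichani et al. (2024), Chen et al. (2024) and Ekbote et al. (2025) analyze training on Markov data. They train simplified models in stages, in the regime of long sequences. Here training has one stage and recovers the Bayes predictor, with its smoothing constant, at a fixed length.

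For Mamba, Jiang et al. (2025) and Oh et al. (2025) give training guarantees for in-context regression with a fixed gate. Shandirasegaran et al. (2026) train the gate on a classification task. None of these three models has a convolution. Tong et al. (2026) study how gating affects memorization and in-context learning. To our knowledge, there is no earlier convergence theorem for Mamba on Markov chains, even of first order.

Mean-field results for wide networks show that training reaches a global minimum if it converges (Chizat & Bach, 2018; Petit et al., 2026). We need no such assumption. Our proof borrows several ideas:

- a mirror-descent phase followed by a separate argument near the optimum (Chizat, 2022; see also Amid & Warmuth, 2020);
- a one-point substitute for convexity (Hardt et al., 2018);
- the conservation laws of homogeneous layers (Du et al., 2018);
- the finiteness of asymptotic critical values (D'Acunto, 2000), which Kranz et al. (2025) used to show that a fixed network has a loss threshold below which gradient flow reaches the optimum. We need one threshold that works at all widths.

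## 2 Problem setup

We write $x_s^t=(x_s,\dots,x_t)$, $\mathbf 1$ for the all-one vector, $\mathbf e_j$ for a coordinate vector and $|\cdot|$ for the Euclidean norm. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Input data: Random Markov chains

The alphabet $\mathcal X$ has size $S\ge2$. Fix $k\ge1$ and $\beta>0$. For each sequence, the $S^k$ rows of an order-$k$ kernel are drawn independently from $\mathrm{Dir}(\beta\mathbf 1)$. The first $k$ tokens are uniform, and the others follow the kernel.

### 2.2 Mamba architecture

Fix a window size $w$ and let $u_t=x_{t-w+1}^t$. A convolution unit computes
$$\mathrm{conv}(u_t)=\kappa_0+\sum_{i=1}^w\langle\kappa_i,W(x_{t-w+i})\rangle ,$$
with bias $\kappa_0\in\mathbb R$, kernel $\kappa_1,\dots,\kappa_w\in\mathbb R^q$ and input projection $W:\mathcal X\to\mathbb R^q$. We take $q=2$. For $S=2$, all results also hold with $q=1$, the usual depthwise convolution.

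A head has three such units, two maps $w_\Delta,w_z:\mathcal X\to\mathbb R$ and a scalar $\alpha$. We call these parameters $\omega$. Starting from $y_{w-1}=0$, the head computes, for $t\ge w$,
$$
\begin{aligned}
y_t&=a_ty_{t-1}+\tilde x_tb_t, & z_t&=y_t\,c_t\,\mathrm{ReLU}(w_z(x_t)),\\
a_t&=\exp(-e^{\alpha}\Delta(x_t)), & \Delta(x_t)&=\mathrm{softplus}(w_\Delta(x_t)),\\
\tilde x_t&=\mathrm{ReLU}(\mathrm{conv}_X(u_t))\,\Delta(x_t), & b_t&=\mathrm{ReLU}(\mathrm{conv}_B(u_t)),\quad c_t=\mathrm{ReLU}(\mathrm{conv}_C(u_t)).
\end{aligned}
$$
The layer has $H$ heads, and we call $H$ its width. Head $h$ has parameters $\omega_h$, output $z_h(x_1^t)$ and readout $r_h\in\mathbb R^S$. With $m_{jh}=r_{jh}^2$, the logits and the prediction are
$$\ell_j=1+\sum_{h=1}^Hm_{jh}z_h,\qquad Z=\sum_j\ell_j,\qquad f_\theta=\ell/Z ,$$
where $\theta=(r_h,\omega_h)_{h\le H}$. For head $h$, write $\mathrm{in}_h(u_t)=\tilde x_tb_t$, $\mathrm{out}_h(u_t)=c_t\mathrm{ReLU}(w_z(x_t))$ and $\rho_h(x_t)=a_t$. Unrolling the recurrence gives
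$$\ell_j(x_1^t)=1+\sum_{s=w}^t\sum_hm_{jh}\,\mathrm{in}_h(u_s)\,\mathrm{out}_h(u_t)\prod_{i=s+1}^t\rho_h(x_i).\tag{1}$$

**Relation to MambaZero.** Like the MambaZero model of Bondaschi et al., ours has no MLP and uses $L_1$ normalization. It retains the ReLUs and the output gate that MambaZero removes. It also differs in four other ways:

- There are many scalar heads, each with its own $a_t,b_t,c_t$, as in the multi-head form of Mamba-2.
- The readout is squared, so the prediction is always a distribution.
- The embedding is merged into the projections, and the residual path is the constant $\mathbf 1$.
- The convolution has a bias and no padding, and it reads two channels when $S>2$.

### 2.3 Learning task: next-token prediction

Fix $T\ge w$. The loss is the cross-entropy averaged over $t=w,\dots,T$. If $p^*(x_1^t)$ is the conditional law of $x_{t+1}$, its excess over the Bayes loss is
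$$\mathcal E(\theta)=\frac1{T-w+1}\sum_{t=w}^T\mathbb E\,D_{\rm KL}\big(p^*(x_1^t)\,\|\,f_\theta(x_1^t)\big).$$

**Initialization.** We set $r_{jh}=H^{-1/2}$. All other entries are independent and uniform: $W$, $\kappa_1,\dots,\kappa_w$ and $w_z$ on $[-1,1]$; $\kappa_0$ on $[-2w,2w]$; $e^\alpha$ on $(0,1)$; and $w_\Delta$ on $[-R,R]$, where $R\ge1$.

**Training.** A *gradient flow* is any locally absolutely continuous solution of $\dot\theta(\tau)\in-\partial\mathcal E(\theta(\tau))$, where $\partial$ is the Clarke subdifferential. *SGD* backpropagates through one fresh sequence per step, with step size $\gamma$ and $\mathrm{ReLU}'(0)=0$. All parameters have the same learning rate.

### 2.4 Optimal estimator: Laplacian smoothing

Call the last $k$ tokens the *context*, and let $n_j$ count the occurrences in $x_1^t$ of the context followed by $j$. By Dirichlet conjugacy,
$$p^*_j(x_1^t)=\frac{n_j+\beta}{\sum_in_i+S\beta}.$$

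## 3 Does training find the Laplacian estimator?

### 3.1 Main theorem: Mamba learns the Laplacian estimator

**Theorem 1.** *Consider random Markov chains of order $k$. Let $w=k+1$, $R=1$ and $K_0=TS^k(1+1/\beta)$.*

*(i) Let $\varepsilon,\delta\in(0,1)$ and $H\ge(K_0/\varepsilon)^C\log(2/\delta)$. With probability at least $1-\delta$, every gradient flow satisfies*
$$\mathcal E(\theta(\tau))\le\varepsilon\qquad\text{for all }\tau\ge(K_0/\varepsilon)^C .$$
*If $1/\gamma\ge(K_0/\varepsilon)^C\log(2/\delta)$, there is a deterministic $n\le(K_0/\varepsilon)^C/\gamma$ such that, with probability at least $1-\delta$, the first $n$ SGD iterates have average excess loss at most $\varepsilon$.*

*(ii) There is a finite $H_0=H_0(S,k,\beta,T)$ such that, with probability at least $1-2e^{-H/H_0}$, every gradient flow satisfies*
$$\lim_{\tau\to\infty}\mathcal E(\theta(\tau))=0 .$$

**Remark.** In (ii), both $H$ and $T$ stay fixed. The constant $\beta$ is learned, since it appears in neither the layer nor its initialization. Exponential dependence on $k$ is expected: Bondaschi et al. show that any recurrent model needs $\Omega(2^k)$ bits of state to track the estimator on long sequences. Our proof gives no explicit bound on $H_0$.

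### 3.2 Key mechanism and proof sketch

**(i) Normalization replaces convexity.** The loss is not convex in the logits. However, let $\ell^*_j=1+n_j/\beta$ and $Z^*=\sum_j\ell_j^*$. On every sequence,
$$\big\langle\nabla_\ell D_{\rm KL}(p^*\|\ell/Z),\ \ell-\ell^*\big\rangle=\frac{Z^*}{Z}\,\chi^2(p^*\|\ell/Z).$$
Moving toward $\ell^*$ therefore lowers the loss, at a rate that we control if $Z$ is bounded.

**(ii) The readout selects counting heads.** A random convolution followed by a ReLU responds to one prescribed window, and no other, with probability $S^{-O(k)}$. A fraction of the heads thus start as approximate counters. The squared readout performs multiplicative updates, and a relative-entropy potential shows that it competes with the best combination of these counters. Other heads may move far. We bound their effect on $Z$ using conservation laws, together with the fact that $\Delta$ grows only about as fast as $\sqrt\tau$.

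**(iii) A small loss must tend to zero.** Gradient flows have only finitely many limiting losses, over all widths together. Part (i) of the theorem takes the flow below the smallest positive one, so its limit is zero.

The full proof is in Apps. A–C.

## 4 How the trained Mamba implements the estimator

### 4.1 Counting and length generalization

Let $w=k+1$ and $L=T-12k-2$, and assume $L\ge10kS$. Call a sequence *regular* if it has length at least $L+2w$ and every symbol occurs at least $10k$ times among the $L$ tokens preceding its last window.

Given the kernel, each of these counts dominates a binomial variable with $L$ trials and a positive success probability. So a random Markov sequence of length $t\ge T$ is regular with probability tending to one as $T\to\infty$, uniformly in $t$.

**Theorem 2.** *There is a constant $A=A(S,k,\beta,T)$ such that, for every width, every $\theta$ and every regular sequence $x_1^t$ of any length,*
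$$\|f_\theta(x_1^t)-p^*(x_1^t)\|_1\le A\,t^2\sqrt{\mathcal E(\theta)} .$$
*In particular, on the event of Theorem 1(ii), the prediction converges to Laplacian smoothing on all regular sequences.*

The proof (App. D) also recovers the two properties observed by Bondaschi et al., in a form averaged over heads. Consider what a window $u$ contributes to (1) when it immediately precedes those $L$ tokens.

- If $u$ does not begin with the context, its contribution is an $O(\sqrt{\mathcal E})$ fraction of that of a window that does.
- If $u$ does begin with the context, weight the heads by their shares of its contribution. For each symbol $a$, the weighted mean of $1-\rho_h(a)$ is $O(\sqrt{\mathcal E})$.

Every gate starts strictly below one, so frozen random heads cannot reach zero excess loss. The gates must themselves be learned.

### 4.2 Lower bound: the convolution is necessary

Bondaschi et al. explain the failure of short windows through pairs of sequences that produce the same state. Selective gates can distinguish such pairs, but the obstruction persists.

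**Theorem 3.** *If $w\le k$ and $T\ge12k+3$, there is $\varepsilon_0=\varepsilon_0(S,k,\beta,T)>0$ such that $\mathcal E(\theta)\ge\varepsilon_0$ for every width and every $\theta$.*

The proof is in App. D.

## 5 Beyond Markov

For windows $u,v$ and $\rho\in[0,1]^{\mathcal X}$, define the gated counter
$$\psi_{u,v,\rho}(x_1^t)=\mathbb 1\{u_t=v\}\sum_{s=w}^t\mathbb 1\{u_s=u\}\prod_{i=s+1}^t\rho(x_i).$$
Call a source *representable* if, for $w\le t\le T$, its predictive law $p^*$ is proportional to
$$\ell^*=\mathbf 1+\sum_{i=1}^I\mu_i\,\psi_i\,\mathbf e_{j_i},\tag{2}$$
where $I\ge1$, the $\psi_i$ are gated counters and $\mu_i\ge0$. Its *size* is $K=TS^wI(1+\sum_i\mu_i)$. By (1), every source generated by our layer is representable, whatever its width and weights. The definition also allows the limiting gate values $0$ and $1$.

**Theorem 4.** *Consider any representable source of size $K$.*

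*(i) Let $\varepsilon,\delta\in(0,1)$, $R\ge(K/\varepsilon)^C$ and $H\ge R^{CS}\log(2/\delta)$. With probability at least $1-\delta$, every gradient flow has $\mathcal E(\theta(\tau))\le\varepsilon$ for all $\tau\ge R^2$. The SGD conclusion of Theorem 1 holds with $1/\gamma\ge R^C\log(2/\delta)$ and $n\le R^2/\gamma$.*

*(ii) For every sufficiently large $R$, with probability at least $1-2\exp(-HR^{-CS})$, every gradient flow has $\mathcal E(\theta(\tau))\to0$.*

**Larger windows.** Laplacian smoothing is representable for every $w\ge k+1$. Each transition is either a prefix of some window $u_s$ or lies inside the last window. Transitions of the first kind are counted with $\rho\equiv1$. The remaining ones are supplied by the counters $\psi_{v,v,0}=\mathbb 1\{u_t=v\}$. Together with Theorem 3, this shows that for $T\ge 12k+3$ and large $R$ and $H$, training reaches the Bayes loss if and only if $w\ge k+1$.

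**Switching Markov chains.** Take the alphabet $\{0,1,\#\}$ and $w=k+1$. Each token is $\#$ with probability $\pi\in(0,1)$. After each $\#$, a binary chain restarts with a fresh kernel and $k$ uniform tokens. Let $n_j$ count transitions since the last $\#$, with $n_j=0$ if the context contains $\#$. Then
$$p^*\propto\Big(\beta+n_0,\ \beta+n_1,\ \tfrac{\pi}{1-\pi}(2\beta+n_0+n_1)\Big).$$
Rescale this vector so that its constant terms are at least one. The counts are sums of counters with $\rho=(1,1,0)$, and $\sum_v\psi_{v,v,0}=1$ supplies the constants. So Theorem 4 applies, and training finds the count-and-reset predictor that Bondaschi et al. observed.

## 6 Conclusion

Gradient training turns a wide Mamba layer with a normalized readout into the Bayes predictor of any source that it can represent. On Markov chains this gives Laplacian smoothing of every order, the counting mechanism seen in experiments, and length generalization. We do not cover a single head with a softmax readout, or deeper models. It also remains open whether polynomial width suffices for exact convergence.

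## A Preliminaries on gradient flow

"Definable" refers to the real field with exponentiation, which is o-minimal (Wilkie, 1996). The function $\mathcal E$ is a finite sum over sequences, and it is definable and locally Lipschitz. We use three standard facts.

**(P1)** The Clarke subdifferential is the convex hull of the limits of gradients at nearby points, and any null set of points may be excluded (Clarke, 1983, Thm. 2.5.1).

**(P2)** If $F$ is definable and locally Lipschitz and $\theta(\cdot)$ is absolutely continuous, then at almost every time $(F\circ\theta)'=\langle\xi,\theta'\rangle$ for all $\xi\in\partial F(\theta)$ (Davis et al., 2020, Thm. 5.8).

**(P3)** A definable family of nonempty sets has a definable selection. For a definable family of curves there is an integer $N$ such that the domain of each curve splits into at most $N$ points and open intervals, on each of which the curve is $C^1$ with monotone coordinates. These are definable choice, monotonicity and uniform finiteness (van den Dries, 1998).

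By (P2), every gradient flow satisfies
$$\frac{d}{d\tau}\mathcal E=-|\dot\theta|^2\ \text{ a.e.},\qquad|\theta(\tau)-\theta(0)|\le\sqrt{\tau\,\mathcal E(\theta(0))}.\tag{3}$$
Solutions exist locally because $\partial\mathcal E$ is upper semicontinuous with compact convex values. By (3), they extend to all times.

## B Convergence to a prescribed accuracy

Fix a representable source (2).

### B.1 Random heads contain approximate counters

A convolution unit *isolates* $u$ if $\mathrm{conv}(u)\ge1/(256S^3)$ and $\mathrm{conv}(u')<0$ for every other window $u'$.

**Lemma 1.** *A random unit isolates a given window $u$ with probability at least $S^{-Cw}$.*

*Proof.* Let $q=2$, $\sigma=1/(8S)$ and $\nu=\sigma/(4S^2)$. Number the distinct symbols of $u$ by $l=1,2,\dots$, and set
$$t_l=\tfrac14+\tfrac l{2S},\qquad P_l=(1-\sigma)(1,1)-\sigma\big(t_l^2,(1-t_l)^2\big),\qquad d_l=(1-t_l,t_l).$$
Then
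$$\langle d_l,P_{l'}\rangle=1-\sigma-\sigma t_l(1-t_l)-\sigma(t_l-t_{l'})^2 .$$
This is largest at $l'=l$, by a margin of at least $\nu$, and its value there is at least $1-2\sigma$. Both coordinates of $d_l$ are at least $1/4$. So any point of $[-1,1]^2$ outside $[1-12\sigma,1]^2$ has inner product at most $1-3\sigma$ with $d_l$.

Consider the following independent events.

- Every symbol absent from $u$ is projected outside $[1-12\sigma,1]^2$. This has probability at least $1-36\sigma^2S\ge1/2$.
- For each $l$, the projection of symbol $l$ is entrywise within $\nu/16$ of $P_l$, and $\kappa_i$ is entrywise within $\nu/16$ of $d_l$ whenever the $i$-th token of $u$ is symbol $l$. This has probability at least $(\nu/16)^{4w}$.

These perturbations change each inner product by at most $\nu/4$. Hence $\mathrm{conv}(u)-\mathrm{conv}(u')\ge\nu/2$ for all $u'\ne u$, and $\mathrm{conv}(u)-\kappa_0\in[0,w]$. With conditional probability $\nu/(32w)$, the bias puts $\mathrm{conv}(u)$ in $[\nu/8,\nu/4]$. The unit then isolates $u$.

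For $S=2$ and $q=1$, use $P_l=d_l=\pm1/2$ for the two symbols of the alphabet and argue in the same way. ∎

A head *$\eta$-matches* $\psi_{u,v,\rho}$ if all of the following hold:

- $\mathrm{conv}_X$ and $\mathrm{conv}_B$ isolate $u$, and $\mathrm{conv}_C$ isolates $v$;
- $w_z\ge1/2$ at the last token of $v$;
- $\Delta(a)\ge1/4$ and $|\rho_h(a)-\rho(a)|\le\eta$ for all symbols $a$.

Such a head has $z_h=A_h\psi_{u,v,\rho_h}$, where $A_h=\mathrm{in}_h(u)\mathrm{out}_h(v)\ge S^{-C_0}$ for an absolute constant $C_0$. On sequences of length at most $T$, therefore,
$$|z_h/A_h-\psi_{u,v,\rho}|\le T^2\eta .\tag{4}$$

**Lemma 2.** *A random head $\eta$-matches $\psi_{u,v,\rho}$ with probability at least*

*(a) $S^{-Cw}\eta$, if $\rho\equiv1$, $R=1$ and $\eta\le1$;*

*(b) $S^{-Cw}R^{-CS}$, if $\rho$ is arbitrary, $R\ge3$ and $\eta=3(\log R)/R$.*

*Proof.* By Lemma 1 and independence, it suffices to treat the last condition.

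(a) Here $\Delta\in[1/4,2]$, so the event $e^\alpha\le\eta/2$ suffices.

(b) Put $a_0=(\log R)/R\le1/e$. The function $y\mapsto\exp(-a_0\,\mathrm{softplus}(y))$ is at least $1-a_0$ at $y=0$ and at most $2a_0$ at $y=R-1$. For each symbol $a$, choose $y_a\in[0,R-1]$ at which it is within $2a_0$ of $\rho(a)$.

Require that $\alpha-\log a_0$ and all $w_\Delta(a)-y_a$ lie in $[0,a_0]$. This has probability at least $a_0^2(a_0/2R)^S$, and it gives $\Delta\ge\log2$. The map $\log\mathrm{softplus}$ is $1$-Lipschitz and $y\mapsto\exp(-e^y)$ is $(1/e)$-Lipschitz, so each gate has error at most $3a_0$. ∎

### B.2 The substitute for convexity

**Lemma 3.** *Let $\ell,\ell^*$ be positive vectors with sums $Z,Z^*$, and let $f=\ell/Z$ and $p^*=\ell^*/Z^*$. If $|\ell^\circ_j-\ell_j^*|\le\zeta\ell_j^*$ for all $j$, where $\zeta\le1/4$, then*
$$\sum_j\Big(\frac{p_j^*}{\ell_j}-\frac1Z\Big)(\ell_j^\circ-\ell_j)\ge\frac{Z^*}Z\Big(\frac12D_{\rm KL}(p^*\|f)-\zeta^2\Big).$$

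*Proof.* Let $d_j=p_j^*/f_j-1$ and $\chi^2=\sum_jf_jd_j^2$. Then
$$\sum_jd_j\ell_j=0,\qquad\sum_jd_jp_j^*=\chi^2,\qquad\sum_j|d_j|p_j^*=\sum_jf_j|d_j|(1+d_j)\le\chi+\chi^2 .$$
The left side of the claim equals $Z^{-1}\sum_jd_j\ell_j^\circ$, which is at least $(Z^*/Z)(\chi^2-\zeta\chi-\zeta\chi^2)$. Conclude with $\zeta\chi\le\chi^2/4+\zeta^2$ and $\chi^2\ge D_{\rm KL}(p^*\|f)$. ∎

### B.3 The training estimate

**Proposition 1.** *Let $\eta\le1/(8K^2)$. Suppose that, for each $i$, a random head $\eta$-matches $\psi_i$ with probability at least $p$. Put $J=K\log(R/(p\eta))$. If $pH\ge(JR/\eta)^C\log(2/\delta)$, then with probability at least $1-\delta$ every gradient flow satisfies*
$$\mathcal E(\theta(\eta^{-2}))\le J^C(\eta+R\eta^2).$$
*If also $1/\gamma\ge(JR/\eta)^C\log(2/\delta)$, the same guarantee holds for the average excess loss of the first $\lceil1/(\gamma\eta^2)\rceil$ SGD iterates.*

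*Proof.* For both algorithms, the total training time $\tau_*$ lies in $[\eta^{-2},2\eta^{-2}]$. Set
$$M=J^{C_1},\qquad D=2R+M/\eta,\qquad P=M^{10}D .$$
We choose the absolute constant $C_1$ large, and then $C$ large in terms of $C_1$.

A head has seven *blocks*: $w_z$, and, for each convolution unit, $(\kappa_0,\kappa_1,\dots,\kappa_w)$ and $(\kappa_0,W)$. Its output is positively homogeneous of degree one in each block. Let $\Omega$ be the region in which

- $\sum_{j,h}m_{jh}\le M$,
- every block has squared norm at most $M$, and
- every entry of every $w_\Delta$ is at most $D$.

Initially $\sum m_{jh}=S$, the squared block norms are at most $M/4$, and $w_\Delta\le R$.

**Step 1: gradient bounds in $\Omega$.** In $\Omega$, every convolution output and its partial derivatives are at most $M^2$ in absolute value. Also $|w_z|\le M$ and $\Delta\le2D$. The $s$-th term of $z_h$ is
$$\mathrm{in}_h(u_s)\,\mathrm{out}_h(u_t)\,e^{-Y_s},\qquad Y_s=e^\alpha\sum_{i=s+1}^t\Delta(x_i).$$
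Differentiating it in $\alpha$, $w_\Delta(a)$ or $\log\Delta(a)$ multiplies it by a number of absolute value at most $1+Y_s$, and $(1+Y_s)e^{-Y_s}\le1$. It follows that $z_h\le\sum_s\mathrm{in}_h(u_s)\mathrm{out}_h(u_t)\le P$, and that $z_h$ is $P$-Lipschitz on the convex set of allowed $\omega_h$.

Let $\xi$ be the backpropagated gradient of the loss on one sequence. Let $\hat g_{jh}$ be the average over $t$ of $(\mathbb 1\{x_{t+1}=j\}/\ell_j-1/Z)z_h$. For every head $h$, each of its blocks $\vartheta$ and every symbol $a$, we claim that
$$\xi_{r_{jh}}=-2r_{jh}\hat g_{jh},\qquad|\hat g_{jh}|\le P,\qquad|\xi_{\omega_h}|\le P|r_h|^2,\tag{5}$$
$$\langle\vartheta,\xi_\vartheta\rangle=\tfrac12\langle r_h,\xi_{r_h}\rangle,\tag{6}$$
$$(w_\Delta(a))_+\,|\xi_{w_\Delta(a)}|\le M .\tag{7}$$
The bounds in (5) follow from $\ell_j\ge1$, and (6) is Euler's identity.

For (7), write the contribution of head $h$ to $\ell_j$ as $\sum_sV_se^{-Y_s}$, where $V_s\ge0$ and $\sum_sV_s\le MP$. Then
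$$\Big|\frac{\partial\ell_j}{\partial\log\Delta(a)}\Big|\le\sum_sV_se^{-Y_s}(1+Y_s).$$
The terms with $Y_s\le2\log(MP)$ sum to at most $(1+2\log(MP))\ell_j$. The others sum to at most $2$, because $1+Y\le2e^{Y/2}$. So the derivatives of $\log\ell_j$ and $\log Z$ in $\log\Delta(a)$ are at most $3+2\log(MP)$ in absolute value. Since $(\log\mathrm{softplus})'(y)\le1/y$ for $y>0$, the left side of (7) is at most $6+4\log(MP)\le M$.

By averaging and (P1), relations (5)–(7) also hold for every $\xi\in\partial\mathcal E$, with $g=\mathbb E\hat g$ in place of $\hat g$.

**Step 2: a comparison readout.** Let $\mathcal H_i$ be the set of heads that match $\psi_i$ at initialization. By the Chernoff bound, $|\mathcal H_i|\ge pH/2$ for all $i$ with probability at least $1-Ie^{-pH/8}\ge1-\delta/2$. Assume this, and define constants
$$m_{jh}^\circ=\sum_{i:\ j_i=j,\ h\in\mathcal H_i}\frac{\mu_i}{A_h|\mathcal H_i|}.$$
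With $M^\circ=K^{C_0+1}$, we have $\sum m^\circ_{jh}\le M^\circ$ and $m_{jh}^\circ/m_{jh}(0)\le2M^\circ/p$.

Let $\ell_j^\circ=1+\sum_hm_{jh}^\circ z_h$, using the *current* heads. Up to time $\tau_*$, and until training leaves $\Omega$, (5) gives $\sum_h|\omega_h-\omega_h(0)|\le\tau_*MP$. By (4), the Lipschitz bound and the assumption on $H$,
$$|\ell_j^\circ-\ell_j^*|\le K^2\eta+\frac{2M^\circ\tau_*MP^2}{pH}\le2K^2\eta\le\frac14 .$$
Since $\ell_j^*\ge1$, Lemma 3 applies with $\zeta=2K^2\eta$. Moreover $2\le Z^*\le K$ and $1\le Z\le2MP$. Averaging the lemma over sequences and positions gives
$$\sum_{j,h}(m_{jh}-m_{jh}^\circ)g_{jh}\le-\frac{\mathcal E}{2MP}+4K^5\eta^2 .\tag{8}$$

**Step 3: gradient flow.** Define, with $0\log0=0$,
$$\Phi=\sum_{j,h}\Big(m_{jh}^\circ\log\frac{m_{jh}^\circ}{m_{jh}}-m_{jh}^\circ+m_{jh}\Big)\ge0 .$$
Then $\Phi(0)\le S+M^\circ\log(2M^\circ/p)$. The inequality $y\ge2\log y$ gives $\sum m_{jh}\le2\Phi+2M^\circ$.

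By (5), $\dot m_{jh}=4m_{jh}g_{jh}$. So the $m_{jh}$ stay positive, and $\dot\Phi$ is four times the left side of (8). For $\tau\le\tau_*$, until the flow leaves $\Omega$,
$$\Phi(\tau)+\frac2{MP}\int_0^\tau\mathcal E\ \le\ \Phi(0)+32K^5\ \le\ \frac M4-M^\circ-2 ,\tag{9}$$
where the last step uses the choice of $C_1$. This improves all three bounds that define $\Omega$:

- $\sum m_{jh}\le M/2$.
- By (6), $|\vartheta|^2-|r_h|^2/2$ is conserved, so $|\vartheta|^2\le M/2$.
- By (7), $(w_\Delta(a))_+^2\le R^2+4M/\eta^2<D^2-1$.

The flow therefore stays in $\Omega$ up to time $\tau_*$. By (9), its average excess loss is at most $M^2P\eta^2\le J^C(\eta+R\eta^2)$. The loss is nonincreasing, so the claim follows.

**Step 4: SGD.** The update is $m_{jh}\leftarrow m_{jh}(1+2\gamma\hat g_{jh})^2$. Use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. A step taken from $\Omega$ then increases $\Phi$ by at most
$$4\gamma\sum_{j,h}(m_{jh}-m_{jh}^\circ)\hat g_{jh}+12\gamma^2MP^2 .$$
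The changes in $|\vartheta|^2-|r_h|^2/2$ and $(w_\Delta(a))_+^2$ exceed their first-order terms by at most $\gamma^2M^2P^2$. Over the whole run, each of these three second-order errors totals at most $12\gamma\tau_*M^2P^2\le1$.

Replacing $\hat g$ by $g$ leaves a martingale, which we stop on leaving $\Omega$. Its increments are at most $16\gamma MP$ in absolute value. By the maximal Azuma inequality, it ever exceeds $1$ with probability at most $\exp(-1/(512\gamma\tau_*M^2P^2))\le\delta/2$.

Outside this event, (9) holds with a sum in place of the integral and with $M/4-M^\circ$ on the right. The first improved bound of Step 3 is unchanged, and the other two weaken by at most $1$. By induction, the iterates stay in $\Omega$, and the bound on the average loss follows as before. ∎

## C Exact convergence and proof of Theorems 1 and 4

**Proposition 2.** *Fix the source, $w$ and $T$. The limits $\lim_{\tau\to\infty}\mathcal E(\theta(\tau))$, over all widths, initial points and gradient flows, form a finite set.*

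*Proof.* Stack the logits of all sequences of lengths $w,\dots,T$ into a vector in $\mathbb R^{d}$. This vector is $\mathbf 1+\sum_h\Psi(r_h,\omega_h)$, where $\Psi$ is the contribution of one head, and $\mathcal E$ is a smooth function of it. For $B,\epsilon>0$, define
$$V_H(B,\epsilon)=\{\mathcal E(\theta):\ \theta\text{ has width }H,\ |\theta|\le B,\ \mathrm{dist}(0,\partial\mathcal E(\theta))\le\epsilon/B\}.$$

**Step 1: flows approach these sets.** Take a flow of width $H$ with limiting loss $\mathcal E_\infty$, and let $\tau_B=B^2/(4\mathcal E(\theta(0))+4)$. By (3), for large $B$ we have $|\theta(\tau)|\le B$ on $[0,\tau_B]$. Also $\int_{\tau_B/2}^{\tau_B}|\dot\theta|^2\to0$ as $B\to\infty$. At some time in $[\tau_B/2,\tau_B]$ there is thus a subgradient of norm $o(1/B)$. Hence, for each $\epsilon$ and *all* large $B$, the set $V_H(B,\epsilon)$ contains a point within $\epsilon$ of $\mathcal E_\infty$.

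**Step 2: reduction to width $d$.** Let $G$ be the gradient of the loss in the stacked logits at a point $\theta$, and put $F=\langle G,\Psi\rangle$. The Lipschitz constant of $\mathcal E-\sum_hF(r_h,\omega_h)$ tends to zero on balls shrinking to $\theta$. By (P1),
$$\partial\mathcal E(\theta)=\prod_h\partial F(r_h,\omega_h).$$
For $c\ge0$ we have $\Psi(\sqrt c\,r,\omega)=c\Psi(r,\omega)$. So if $(\xi_r,\xi_\omega)\in\partial F(r,\omega)$, then $(\sqrt c\,\xi_r,c\,\xi_\omega)\in\partial F(\sqrt c\,r,\omega)$.

If $H>d$, there is a nontrivial relation $\sum_hs_h\Psi(r_h,\omega_h)=0$. Scale it so that all $|s_h|\le1$ and some $s_h=-1$. Multiply each $r_h$ by $\sqrt{1+s_h}$, and delete a head with $s_h=-1$. The logits, and hence $G$, are unchanged. The parameter norm and the norm of the chosen subgradient each grow by a factor of at most $2$.

Repeat until the width is $d$. If instead $H<d$, add heads with all parameters zero. In either case,
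$$V_H(B,\epsilon)\subseteq V_d(2^HB,4^H\epsilon).$$
Since $H$ is fixed along a flow, the conclusion of Step 1 holds with $V_d$ in place of $V_H$.

**Step 3: $V_d$ is small.** The family $V_d(B,\epsilon)$ is definable. By (P3), we can definably choose a witness $\theta(c)$ for each $c\in V_d(B,\epsilon)$. Again by (P3), this set splits into at most $N$ points and intervals on which $\theta(c)$ is $C^1$ with monotone coordinates. The integer $N$ does not depend on $B$ or $\epsilon$.

Let $d'$ be the number of parameters at width $d$. On each interval, the curve $\theta(c)$ has length at most $2d'B$. Since $\mathcal E(\theta(c))=c$, (P2) gives $1\le(\epsilon/B)|\theta'(c)|$ almost everywhere. So each interval has length at most $2d'\epsilon$.

Suppose that $N+1$ flows have distinct limits. Choose $\epsilon$ so that the limits are more than $(2d'+2)\epsilon$ apart, and choose one $B$ large enough for all these flows. Then $V_d(B,\epsilon)$ contains $N+1$ points that are more than $2d'\epsilon$ apart, which is impossible. ∎

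**Proof of Theorems 1 and 4.** For a window $v$, let $\bar v$ denote its last $k$ tokens. When $w=k+1$, Laplacian smoothing has the form (2) with
$$\ell_j^*=1+\beta^{-1}\sum_v\psi_{\bar vj,\,v,\,\mathbf 1},\qquad K\le K_0^C .$$
Apply Proposition 1 with Lemma 2(a). The loss bound is at most $(K\log(1/\eta))^C\eta$. Taking $\eta=(\varepsilon/K)^{C'}$ for a large absolute constant $C'$ proves Theorem 1(i).

For Theorem 4(i), use Lemma 2(b) instead. When $R\ge K^C$, we have $\eta\le1/(8K^2)$, and we may take $p=R^{-CS}$, so that $J\le CK^2\log R$. The loss bound is then $(K\log R)^C/R$, at time $\eta^{-2}\le R^2/9$. This is at most $\varepsilon$ when $R$ is at least a large enough absolute power of $K/\varepsilon$.

For part (ii) of either theorem, apply part (i) with an $\varepsilon$ below every positive element of the finite set in Proposition 2. This choice depends on neither $H$ nor $R$. The limiting loss belongs to that set and is at most $\varepsilon$, so it is zero. Solving the width condition for $\delta$ gives the stated probabilities. ∎

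## D Proof of Theorems 2 and 3

In this appendix the source is the random Markov chain, $w\le k+1$ and $\epsilon=\sqrt{\mathcal E(\theta)}$. Constants in $O(\cdot)$ depend only on $S,k,\beta,T$. For both theorems we may assume that $\epsilon$ is smaller than any fixed such constant. Juxtaposition denotes concatenation.

Put $N(x)=\beta\mathbf 1+n(x)$ and $\lambda(x)=\|\ell(x)\|_1/\|N(x)\|_1$. Every sequence has positive probability, so Pinsker's inequality gives
$$\ell(x)=\lambda(x)\big(N(x)+O(\epsilon)\big)\tag{10}$$
for sequences of length between $k+1$ and $T$. The main task is to control the unknown scale $\lambda$. We use the following consequence of (1).

**Invariance.** The $s$-th term of (1) is unchanged when we permute the tokens in an interval that meets neither the window $u_s$ nor the last window.

### D.1 Measuring the scale

Fix a context $c$, and a symbol $b$ such that $c\ne b^k$. Let
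$$B_0=b^k\,c\,b^k\,c\,b^k .$$
Let $B_1$ consist of $b^k$, then all tokens of $B_0$ other than $b$, then the remaining copies of $b$. The two strings differ by a permutation of their middle $3k$ tokens. Let $\mathbf d_j$ be the number of occurrences of $cj$ in $B_1$ minus the number in $B_0$.

An occurrence of $c$ in $B_0$ meets exactly one displayed copy of $c$. It must contain all tokens of that copy other than $b$, so it coincides with that copy. Thus $c$ occurs exactly twice in $B_0$, followed by $b$ both times.

In $B_1$, there is only one place where a token other than $b$ is followed by $b$. So $cb$ occurs at most once. Hence $\mathbf d_b<0$ and $\mathbf d_j\ge0$ for $j\ne b$. In particular, $\mathbf d$ is linearly independent of every strictly positive vector.

Put $U=B_0B_0$ and $U'=B_1B_1$. Both have length $10k$.

**Lemma 4.** *Let $x=x'Ux''$ have length at most $T$, where $x''$ ends in $c$ and contains the last window. Then*
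$$\ell(x'U'x'')-\ell(x'Ux'')=2\lambda(x)\big(\mathbf d+O(\epsilon)\big).$$
*Consequently, among such sequences, $\lambda(x)$ is determined up to a factor $1+O(\epsilon)$ by the last window and the multiset of tokens of $x''$.*

*Proof.* Use the subscript $ii'$ for the sequence $x'B_iB_{i'}x''$. A window of length at most $k+1$ that meets the middle of one of these two strings lies inside that string. Therefore $N_{ii'}=N_{00}+(i+i')\mathbf d$. By invariance, each term of (1) depends on at most one of $i$ and $i'$, so
$$\ell_{11}+\ell_{00}=\ell_{10}+\ell_{01}.$$
By positivity, $\lambda_{10}+\lambda_{01}=O(\lambda_{11}+\lambda_{00})$. Substituting (10) gives
$$(\lambda_{11}+\lambda_{00}-\lambda_{10}-\lambda_{01})N_{00}+(2\lambda_{11}-\lambda_{10}-\lambda_{01})\mathbf d=O\big(\epsilon(\lambda_{11}+\lambda_{00})\big).$$
There are finitely many pairs $(N_{00},\mathbf d)$, and each is linearly independent. So both coefficients satisfy this bound. Their difference is $\lambda_{11}-\lambda_{00}$, whence $\lambda_{11}=\lambda_{00}(1+O(\epsilon))$. The formula now follows from (10).

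The left side of the formula involves only terms of (1) whose windows lie inside $U$ or $U'$. These terms do not depend on $x'$, and they depend on $x''$ only through its multiset of tokens and its last window. Since $\mathbf d\ne0$, the second claim follows. ∎

### D.2 Proof of Theorem 2

Here $w=k+1$. Fix the last window $v$, build $U$ for its context $c=\bar v$, and put $\Lambda=\lambda(Uv)$. Call a string $y$ *rich* if it can be permuted into the form $y'U$.

For sequences of length at most $T$, Lemma 4 gives
$$\lambda(x'Uv)=\Lambda(1+O(\epsilon)),\qquad\lambda(Uyv)=\Lambda(1+O(\epsilon))\quad\text{for rich }y.\tag{11}$$
For the second relation, permute $y$ into $y'U$ and then apply the first.

Let $\Gamma(x)\in\mathbb R^S$ be the term $s=w$ of (1), which is the contribution of the first window. Then $\ell(x)-\mathbf 1$ is the sum of $\Gamma$ over all suffixes of $x$ of length at least $w$. For a window $u$, let $\iota(u)=\mathbf e_j$ if $u=cj$, and $\iota(u)=0$ if $u$ does not begin with $c$.

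Let $y$ be rich, and let $uyv$ have length at most $T$. By invariance, $\Gamma(uyv)=\Gamma(uy'Uv)$. The latter is the change in $\ell$ caused by deleting the first token of $uy'Uv$. By (10) and (11),
$$\Gamma(uyv)=\Lambda\big(\iota(u)+O(\epsilon)\big).\tag{12}$$

Now let $x_1^t$ be regular. It ends in $u_0yv$, where $u_0$ is a window and $y$ is rich of length $L$. The sequence $Uu_0yv$ has length exactly $T$. By (10) and (11), its logits are $\Lambda(N(Uu_0yv)+O(\epsilon))$. Subtracting (12) for its $10k$ longest suffixes yields
$$\ell(u_0yv)=\Lambda\big(N(u_0yv)+O(\epsilon)\big).\tag{13}$$

Every longer suffix of $x_1^t$ has the form $ux'yv$, where $u$ is a window. For numbers in $[0,1]$ we have $1-\prod_i\rho_i\le\sum_i(1-\rho_i)$. Applying this to each head gives, coordinatewise,
$$0\le\Gamma(uyv)-\Gamma(ux'yv)\le\sum_{a\text{ in }x'}\big(\Gamma(uyv)-\Gamma(uayv)\big)=O(t\epsilon\Lambda).$$
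The last step is (12), applied to $y$ and to $ay$. Thus $\Gamma(ux'yv)=\Lambda(\iota(u)+O(t\epsilon))$, whatever the length of $x'$.

Adding these terms to (13) gives $\ell(x_1^t)=\Lambda(N(x_1^t)+O(t^2\epsilon))$. Normalizing proves the theorem. ∎

The two properties stated in Sec. 4.1 are (12) and the relation $\Gamma(uyv)-\Gamma(uayv)=O(\epsilon\Lambda)$, each divided by the contribution $\Lambda(1+O(\epsilon))$ of a window that begins with $c$.

### D.3 Proof of Theorem 3

Here $w\le k$. Name two of the symbols $0$ and $1$, and build $U$ for $c=0^k$ and $b=1$. Consider the four sequences
$$x_{\sigma,\sigma'}=U\,\sigma\,0^{k-1}\,\sigma'\,0^k,\qquad\sigma,\sigma'\in\{01,10\},$$
each of length $12k+3$. By Lemma 4 and (10), there is a single $\Lambda>0$ such that $\ell=\Lambda(N+O(\epsilon))$ on all four.

Take the alternating sum over these sequences, with sign $+$ when $\sigma=\sigma'$ and $-$ otherwise. No window of length $w\le k$ meets both $\sigma$ and $\sigma'$. By invariance, the alternating sum of $\ell$ is zero.

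Exactly one window of length $k+1$ meets both $\sigma$ and $\sigma'$, and it equals $0^{k+1}$ in exactly one of the four sequences. So the alternating sum of $N_0$ is $\pm1$. It follows that $1=O(\epsilon)$, and $\mathcal E(\theta)$ is bounded below by a positive constant that depends on neither $H$ nor $\theta$. ∎
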